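# The Minimax Hausdorff Rate for Least-Squares Moment Sets with Bounded MNAR Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each missing covariate is only known to lie in an interval fixed in advance. The data then identify a set of values for the least-squares moments $(\mathbb E[XX^\top],\mathbb E[XY])$. Dunias (2026) derives finite-sample bounds for regression from an estimate of the Frobenius–Hausdorff error for this set, which is of order $p/\sqrt n$ relative to the envelope. We show that, for covariates and response in $[-1,1]$, the minimax error on the same scale is
$$\min\{\sqrt{p/n},\ n^{-1/4}\},$$
up to universal constants and for all $n$ and $p$. The moment set can therefore be estimated consistently in any dimension, but in high dimension no estimator attains the complete-data rate $n^{-1/2}$. The lower bound holds with a single incomplete pattern and uniformly positive definite completions. It uses a quadratic form that stores order $k^2$ bits in $O(k)$ covariates, any one of which can be read by maximizing over the missing entries. The set of all imputed sample moments attains the rate. The lower bound concerns the moment set; for the set of regression coefficients we obtain only an improved upper bound.

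## 1 Introduction

When covariates are missing not at random (MNAR) and no selection model is imposed, a regression parameter is usually identified only up to a set. Horowitz and Manski (2006) study such worst-case bounds. Beresteanu, Molchanov and Molinari (2011) describe them for best linear prediction through Aumann expectations. For least squares, the relevant information is the set $\mathcal K^*$ of pairs $(\mathbb E[XX^\top],\mathbb E[XY])$ compatible with the observed-data law. The identified sets for the full regression, for every submodel and for every ridge penalty are images of $\mathcal K^*$. We ask how accurately $\mathcal K^*$ can be estimated.

Its sample analogue is a Minkowski average. Such averages satisfy a strong law (Artstein and Vitale, 1975), root-$n$ limit theorems in fixed dimension (see Beresteanu and Molinari, 2008), and concentration inequalities (Norkin and Wets, 2012). The closest work is that of Dunias (2026). For $p$ covariates and a moment envelope $L$, it bounds the Hausdorff error by a multiple of $Lp/\sqrt n$ and transfers this bound to the coefficients. It gives no lower bound, and we know of none in the literature for this set. Two recent papers treat neighbouring problems. Fankhauser and Peled (2026) prove consistency for sharp sets in conditional moment models with incomplete covariates. Verchand et al. (2026) obtain minimax bounds for a Gaussian covariance matrix under MNAR contamination, where the target remains point identified.

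The paper makes three contributions. First, it proves that every estimator of $\mathcal K^*$ has worst-case error at least a constant times $L\,r_{n,p}$, where
$$r_{n,p}=\min\{\sqrt{p/n},\ n^{-1/4}\}.$$
This holds for data in $[-1,1]$, even when at least half of the population is complete and the rest all miss the same block of covariates. Second, it proves a matching upper bound for the sample analogue, with no logarithmic factor, for bounded data and any intervals fixed in advance. Third, it extends the upper bound in expectation to a polynomial envelope, and it improves the bounded-envelope coefficient bound of Dunias (2026).

The proofs draw on ideas from other fields. Storing information in the maxima of a quadratic form goes back to Hopfield (1982). Our construction also borrows the use of auxiliary variables from proofs of proximity (Ben-Sasson et al., 2006), and recursive error reduction from Spielman (1996). The upper bound approximates a quadratic program by a random subprogram. For dense Max-Cut, Alon et al. (2003) and Rudelson and Vershynin (2007) showed that about $\varepsilon^{-4}$ sampled variables suffice. Bender and Krauthgamer (2026), He (2026) and Bei and Wu (2026) recently reduced this to $O(\varepsilon^{-2})$. Lemma 5.2 below is a variant of these results, and its exponent is not new. Size-independent upper bounds of order $n^{-1/4}$, up to logarithms, also occur for neural networks (Golowich, Rakhlin and Shamir, 2018).

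Section 2 sets out the model and Section 3 states the statistical results. Section 4 presents the construction behind the lower bound, and Section 5 the entropy estimate behind the upper bound. The proofs are in Appendices A–C. Throughout, $c$ and $C$ are positive universal constants whose values may change.

## 2 Mathematical formulation

### 2.1 Observed data and admissible completions

An observation is $O=(X^{\mathrm{obs}},Y,M)$, where $M\in\{0,1\}^p$ marks the missing coordinates of $X\in\mathbb R^p$. Covariate $j$ is assigned a compact interval $I_j$. The completions of an observation $o=(x^{\mathrm{obs}},y,m)$ form the box
$$\mathbf X(o)=\{z\in\mathbb R^p: z_j=x_j^{\mathrm{obs}}\text{ if }m_j=0,\ \ z_j\in I_j\text{ if }m_j=1\}.$$
Put $\mathbf W(o)=\{(zz^\top,zy):z\in\mathbf X(o)\}$. The moments of all imputed data sets form the Minkowski average
$$\widehat{\mathcal K}=\frac1n\sum_{i=1}^n\mathbf W(O_i).$$
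We use the norm $\|(\Sigma,\gamma)\|^2=\|\Sigma\|_F^2+\|\gamma\|_2^2$, and write $d_{\mathrm H}$ for the Hausdorff distance.

### 2.2 Population target and assumptions

**Assumption 2.1 (Sampling).** The observations $O_1,\dots,O_n$ are i.i.d. with a non-atomic law $P$. The intervals $I_1,\dots,I_p$ are deterministic and are the same for all observations.

**Assumption 2.2 (Bounded data).** There are $M_X,M_Y>0$ such that $\max_{z\in\mathbf X(O)}\|z\|_2\le M_X$ and $|Y|\le M_Y$ almost surely. We write $L=(M_X^4+M_X^2M_Y^2)^{1/2}$.

The target $\mathcal K^*=\mathcal K^*(P)$ is the Aumann expectation of $\mathbf W(O)$. When $\mathbf W(O)$ is integrably bounded, this set is compact and convex, and it consists of the moments of the complete-data laws compatible with $P$ (Molchanov, 2005; Dunias, 2026, Appendices A.1–A.3). For $U=(U_\Sigma,U_\gamma)$ with $U_\Sigma$ symmetric, let
$$f_U(o)=\max_{z\in\mathbf X(o)}\{z^\top U_\Sigma z+y\,U_\gamma^\top z\}.$$
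The support function of $\mathcal K^*(P)$ is $U\mapsto\mathbb E_Pf_U$. Hence
$$d_{\mathrm H}\bigl(\mathcal K^*(P),\mathcal K^*(P')\bigr)=\sup_{\|U\|\le1}|\mathbb E_Pf_U-\mathbb E_{P'}f_U|,\tag{2.1}$$
$$d_{\mathrm H}\bigl(\operatorname{conv}\widehat{\mathcal K},\mathcal K^*\bigr)=\sup_{\|U\|\le1}\Bigl|\frac1n\sum_{i=1}^nf_U(O_i)-\mathbb E_Pf_U\Bigr|.\tag{2.2}$$

For the minimax statements, take $I_j=[-1,1]$ for every $j$. Let $\mathcal P_p$ be the class of non-atomic laws under which $Y$ and the observed covariates lie in $[-1,1]$. On this class we may take $L=(p^2+p)^{1/2}$, and $d_{\mathrm H}/p$ is, up to a constant, a root-mean-square error per entry.

Let $\mathcal P_p^\circ\subset\mathcal P_p$ consist of the laws with three further properties:

1. an observation is complete with probability at least $1/2$;
2. all incomplete observations have the same missingness pattern;
3. $\lambda_{\min}(\Sigma)\ge1/2$ for every $(\Sigma,\gamma)\in\mathcal K^*$.

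## 3 Estimation of the population moment set

### 3.1 Minimax lower bound

An estimator is any measurable function of the sample whose values are non-empty compact sets.

**Theorem 3.1 (Lower bound).** For all $n,p\ge1$ and every estimator $\widetilde{\mathcal K}$, there is a law $P\in\mathcal P_p^\circ$ such that
$$\mathbb P\Bigl\{d_{\mathrm H}\bigl(\widetilde{\mathcal K},\mathcal K^*(P)\bigr)\ge c\,p\,r_{n,p}\Bigr\}\ge\frac17 .$$

*Proof: Appendix A.1.*

### 3.2 Finite-sample Hausdorff bounds

**Theorem 3.2 (Bounded-envelope upper bound).** Suppose Assumptions 2.1 and 2.2 hold. Then $\mathbb E\,d_{\mathrm H}(\widehat{\mathcal K},\mathcal K^*)\le CL\,r_{n,p}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$d_{\mathrm H}(\widehat{\mathcal K},\mathcal K^*)\le L\Bigl\{C\,r_{n,p}+\sqrt{2\log(1/\delta)/n}\Bigr\}.\tag{3.1}$$

*Proof: Appendix A.2.*

The two theorems together determine the minimax rate.

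**Corollary 3.3 (Minimax rate).** Let $\mathcal P$ be either $\mathcal P_p$ or $\mathcal P_p^\circ$. For all $n,p\ge1$,
$$c\,r_{n,p}\le\inf_{\widetilde{\mathcal K}}\sup_{P\in\mathcal P}\frac1p\,\mathbb E\,d_{\mathrm H}\bigl(\widetilde{\mathcal K},\mathcal K^*(P)\bigr)\le C\,r_{n,p},$$
and $\widehat{\mathcal K}$ attains the upper bound.

**Table 1.** Orders of $d_{\mathrm H}/p$ for the moment set, with data in $[-1,1]$.

| Setting | Error | Sample size for a small error $\varepsilon$ |
|---|---|---|
| Complete data | $n^{-1/2}$ | $\varepsilon^{-2}$ |
| MNAR, upper bound of Dunias (2026) | $p\,n^{-1/2}$ | $p^2\varepsilon^{-2}$ |
| MNAR, minimax rate | $\min\{\sqrt{p/n},\,n^{-1/4}\}$ | $\min\{p\,\varepsilon^{-2},\,\varepsilon^{-4}\}$ |

The endpoints of the identified interval for any single moment are expectations of bounded variables, so they are estimable at rate $n^{-1/2}$. The slower rate comes from the requirement that one completion produce all the moments together.

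The proof of Theorem 3.1 uses only directions with $U_\gamma=0$. After rescaling the data and the intervals, it gives the lower bound $cM_X^2r_{n,p}$ for any $M_X,M_Y>0$. The order $L\,r_{n,p}$ in Theorem 3.2 is therefore optimal whenever $M_Y\le M_X$.

The upper bound extends to unbounded data. The envelope used next involves $Y^2$, whereas that of Dunias (2026) involves $|Y|\,\|z\|_2$.

**Theorem 3.4 (Polynomial-envelope upper bound).** Suppose Assumption 2.1 holds, and let $\overline W=\max_{z\in\mathbf X(O)}\|z\|_2^2+Y^2$. If $\mathbb E[\overline W^{\,q}]\le K^q$ for some $q>2$ and $K>0$, then
$$\mathbb E\,d_{\mathrm H}(\widehat{\mathcal K},\mathcal K^*)\le C_qK\,r_{n,p},$$
where $C_q$ depends only on $q$.

*Proof: Appendix A.3.*

Let $\widehat{\mathcal B}$ and $\mathcal B^*$ be the images of $\widehat{\mathcal K}$ and $\mathcal K^*$ under $(\Sigma,\gamma)\mapsto\Sigma^{-1}\gamma$.

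**Corollary 3.5 (Coefficient sets).** Suppose Assumptions 2.1 and 2.2 hold and $\lambda_{\min}(\Sigma)\ge\kappa>0$ on $\mathcal K^*$. Outside an event of probability at most $\delta$, if the same eigenvalue bound holds on $\widehat{\mathcal K}$, then
$$d_{\mathrm H}(\widehat{\mathcal B},\mathcal B^*)\le L\sqrt{\kappa^{-2}+M_X^2M_Y^2\kappa^{-4}}\ \Bigl\{C\,r_{n,p}+\sqrt{2\log(1/\delta)/n}\Bigr\}.$$

*Proof: Appendix A.4.*

This replaces the term of order $p/\sqrt n$ in Theorem 3.7 of Dunias (2026) by $Cr_{n,p}$, with the same prefactor. The prefactor still depends on dimension, since $\kappa\le M_X^2/p$. We do not claim that Corollary 3.5 is optimal.

## 4 Storing information in a quadratic form

By (2.1), estimation is hard if the functions $f_U$ can realize every sign pattern on many observations with a large margin. The next result provides such observations.

**Proposition 4.1 (Quadratic memory).** Let $k\ge2$ be a power of two and let $p\ge36k$. There are $N\ge k^2/10$ boxes $B_1,\dots,B_N\subset[-1,1]^p$, a real number $\tau$, and symmetric matrices $A_\sigma$ indexed by $\sigma\in\{-1,1\}^N$, with the following properties.

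1. The same coordinates range over $[-1,1]$ in every box, and the other coordinates of each box are fixed.
2. $\|A_\sigma\|_F\le C\sqrt k/p$ for every $\sigma$.
3. For every $\sigma$ and $t$,
$$\sigma_t-\tfrac12\le\tau+\max_{z\in B_t}z^\top A_\sigma z\le\sigma_t .\tag{4.1}$$

*Proof: Appendix B.*

We outline the construction. The bits $\sigma_t$ are written into $k$ codewords of length $k$. The observed covariates name one codeword and one position in it. A linear map of Frobenius norm $\sqrt k$ retrieves the codeword, and a quadratic penalty makes a block of missing covariates copy it.

The norm constraint allows a penalty of only order $1/k$ for each wrongly copied bit. If the requested bit were read from this copy, the maximizer could change it almost for free. We therefore copy the half that contains the requested position, then the relevant half of that, and so on. At each step a linear check reduces the number of errors. Shorter copies can carry larger penalties per bit, and the last copy is a single bit that is too expensive to change. The contributions of the steps to the Frobenius norm are summable, so no logarithm is lost.

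## 5 Entropy of quadratic maxima over boxes

Fix a dimension $m$ and half-widths $c_1,\dots,c_m\ge0$. Let $\mathfrak B$ be the family of boxes contained in the Euclidean unit ball that have the form
$$B=x+\prod_{j=1}^m[-c_jM_j,\ c_jM_j],\qquad x\in\mathbb R^m,\quad M\in\{0,1\}^m.$$
For a symmetric matrix $A$, put $\phi_A(B)=\max_{z\in B}z^\top Az$, and let $\mathcal F=\{\phi_A:\|A\|_F\le1\}$. Write $\mathcal N(\varepsilon,\mu)$ for the $\varepsilon$-covering number of $\mathcal F$ in $L^2(\mu)$.

**Proposition 5.1 (Uniform entropy).** For every finitely supported probability measure $\mu$ on $\mathfrak B$,
$$\log\mathcal N(\varepsilon,\mu)\le C\varepsilon^{-4}\qquad(0<\varepsilon\le1),\tag{5.1}$$
$$\log\mathcal N(\varepsilon,\mu)\le Cm^2\log\frac{e}{\varepsilon\sqrt m}\qquad(0<\varepsilon\le m^{-1/2}).\tag{5.2}$$
Consequently, for all $B_1,\dots,B_n\in\mathfrak B$ and independent uniform signs $\epsilon_i$,
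$$\mathbb E\sup_{\phi\in\mathcal F}\Bigl|\frac1n\sum_{i=1}^n\epsilon_i\phi(B_i)\Bigr|\le C\,r_{n,m}.\tag{5.3}$$

*Proof: Appendix C.3.*

To prove (5.1), we keep the $j$th direction of uncertainty with probability $\min\{1,Tc_j^2\}$. These probabilities depend neither on the matrix nor on the missingness pattern, so one random choice can be used for all of them. Each box keeps at most $T$ free coordinates on average. The next lemma controls the error of this reduction. Unlike the Max-Cut statements cited in Section 1, it concerns a signed matrix with only a Frobenius bound and a general box, so we include a proof.

**Lemma 5.2 (Sampling a quadratic program).** Let $T\ge1$ and let $B=\prod_jJ_j$ be a box in the Euclidean unit ball. Let $\xi_j$ be independent Bernoulli variables with means $\pi_j\in(0,1]$. Put $D=\operatorname{diag}(\xi_j/\pi_j)$ and $S=\{j:\pi_j<1\}$. Let $A$ be symmetric. Suppose that, for every $j\in S$,
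$$A_{jj}=0,\qquad J_j=[-b_j,b_j],\qquad b_j^2\le\pi_j/T .$$
Then
$$\mathbb E\Bigl|\max_{z\in B}z^\top DADz-\max_{z\in B}z^\top Az\Bigr|^2\le\frac{3000\,\|A\|_F^2}{T}.$$

*Proof: Appendix C.2.*

## 6 Discussion

For bounded data, missingness multiplies the minimax error for the least-squares moments by a factor of order $\min\{\sqrt p,\,n^{1/4}\}$. This is exactly how far the moment-set estimate of Dunias (2026) can be improved, up to constants. We have not optimized those constants, and the one in the lower bound is small.

Theorem 3.1 also limits any argument that first bounds the Frobenius–Hausdorff error of the moments and then multiplies by a Lipschitz constant. It does not limit arguments that treat the coefficients directly.

The upper bound uses the fact that each covariate has one interval width. We leave open whether it holds without logarithmic loss when the widths vary between observations.

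## Appendix A. Proofs for the population moment set

This appendix deduces the results of Section 3 from Propositions 4.1 and 5.1. We write $\operatorname{Ham}$ for Hamming distance.

### A.1 Proof of Theorem 3.1

**Lemma A.1 (From sign patterns to risk).** Let $B_1,\dots,B_N\subset[-1,1]^p$ be completion boxes with a common missingness pattern. Suppose there are $\Delta>0$ and symmetric matrices $U_\sigma$, $\sigma\in\{-1,1\}^N$, such that $\|U_\sigma\|_F\le1$ and
$$\sigma_t\Bigl\{\max_{z\in B_t}z^\top U_\sigma z-\max_{z\in B_t}z^\top U_{-\sigma}z\Bigr\}\ge\Delta\qquad\text{for all }\sigma,t.\tag{A.1}$$
Then, for every estimator, there is a law in $\mathcal P_p^\circ$ under which its Hausdorff error is at least $(\Delta/128)\min\{1,\sqrt{N/n}\}$ with probability at least $1/7$.

*Proof.* Put $\eta=\frac12\min\{1,\sqrt{N/n}\}$ and define $P_\sigma$ as follows.

- The response is uniform on $[-1,1]$ and independent of everything else.
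- With probability $1/2$, the covariates are complete and uniform on $\{-1,1\}^p$.
- Otherwise, draw $t$ uniformly from $\{1,\dots,N\}$. Report the observation with completion box $B_t$ with probability $(1+\eta\sigma_t)/2$. Report the complete vector $0$ with the remaining probability.

The response makes $P_\sigma$ non-atomic. The component uniform on $\{-1,1\}^p$ contributes half the identity matrix to every admissible second-moment matrix. Hence $P_\sigma\in\mathcal P_p^\circ$.

Write $\mathcal K_\sigma=\mathcal K^*(P_\sigma)$. For a symmetric matrix $A$,
$$\mathbb E_{P_\sigma}f_{(A,0)}-\mathbb E_{P_{\sigma'}}f_{(A,0)}=\frac{\eta}{4N}\sum_t(\sigma_t-\sigma'_t)\max_{z\in B_t}z^\top Az .$$
Evaluate this at $A=U_\sigma$ and at $A=U_{-\sigma}$, and subtract. By (A.1), the difference is at least $\eta\Delta\operatorname{Ham}(\sigma,\sigma')/(2N)$. Thus (2.1) gives
$$d_{\mathrm H}(\mathcal K_\sigma,\mathcal K_{\sigma'})\ge\frac{\eta\Delta}{4N}\operatorname{Ham}(\sigma,\sigma').$$
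Given an estimator $\widetilde{\mathcal K}$, let $\tilde\sigma$ minimize $d_{\mathrm H}(\widetilde{\mathcal K},\mathcal K_{\sigma'})$ over $\sigma'$. The triangle inequality yields
$$d_{\mathrm H}(\widetilde{\mathcal K},\mathcal K_\sigma)\ge\frac{\eta\Delta}{8N}\operatorname{Ham}(\tilde\sigma,\sigma).\tag{A.2}$$

If $\sigma$ and $\sigma'$ differ in one coordinate, joint convexity of relative entropy gives
$$\mathrm{KL}(P_\sigma,P_{\sigma'})\le\frac{\eta}{2N}\log\frac{1+\eta}{1-\eta}\le\frac{2\eta^2}{N}\le\frac1{2n}.$$
By Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$.

We conclude by Assouad's argument (Tsybakov, 2009, Theorem 2.12). If $\sigma$ is uniform, each coordinate of $\tilde\sigma$ is wrong with probability at least $1/4$. Hence $\mathbb E\operatorname{Ham}(\tilde\sigma,\sigma)\ge N/4$ for some fixed $\sigma$. Since $\operatorname{Ham}\le N$, it follows that $\operatorname{Ham}(\tilde\sigma,\sigma)\ge N/8$ with probability at least $1/7$. Now apply (A.2). ∎

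*Proof of Theorem 3.1.* Suppose first that $\min\{p/36,\sqrt n\}\ge2$, and let $k$ be the largest power of two not exceeding this minimum. Divide the matrices of Proposition 4.1 by their norm bound $C\sqrt k/p$. By (4.1), condition (A.1) holds with $\Delta=p/(C\sqrt k)$. Since $N\ge k^2/10$ and $k^2\le n$,
$$\Delta\min\{1,\sqrt{N/n}\}\ge\frac{p}{C\sqrt k}\cdot\frac{k}{\sqrt{10n}}\ge c\,p\,r_{n,p}.$$

In the remaining case $p<72$ or $n<4$, so $r_{n,p}\le9/\sqrt n$. Apply Lemma A.1 with $N=1$, $B_1=\{\mathbf 1\}$, $U_{\pm1}=\pm\mathbf 1\mathbf 1^\top/p$ and $\Delta=2p$. ∎

### A.2 Proof of Theorem 3.2

Map a completed observation $(z,y)$ to $\tilde z=(z/M_X,\ y/M_Y)/\sqrt2\in\mathbb R^{p+1}$. Because the intervals are fixed, all the resulting boxes belong to one family $\mathfrak B$ as in Section 5, with $m=p+1$. Moreover,
$$z^\top U_\Sigma z+y\,U_\gamma^\top z=\tilde z^\top\begin{pmatrix}2M_X^2U_\Sigma&M_XM_YU_\gamma\\ M_XM_YU_\gamma^\top&0\end{pmatrix}\tilde z .$$
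If $\|U\|\le1$, this matrix has Frobenius norm at most $2L$. Since $r_{n,p+1}\le\sqrt2\,r_{n,p}$, inequality (5.3) gives
$$\mathbb E_\epsilon\sup_{\|U\|\le1}\Bigl|\frac1n\sum_{i=1}^n\epsilon_if_U(o_i)\Bigr|\le CL\,r_{n,p}\tag{A.3}$$
for any observations $o_1,\dots,o_n$ satisfying the bounds of Assumption 2.2.

By symmetrization, the quantity in (2.2) has expectation at most $CL\,r_{n,p}$. Since $|f_U|\le L$, changing one observation changes it by at most $2L/n$. By McDiarmid's inequality, it exceeds its mean by more than $L\sqrt{2\log(1/\delta)/n}$ with probability at most $\delta$.

We remove the convex hull by the rounding argument of Cassels (1975). Every point of $\operatorname{conv}\widehat{\mathcal K}$ is the mean of $n^{-1}\sum_i\omega_i$ for some independent random points $\omega_i\in\mathbf W(O_i)$. Computing the variance of this average gives
$$d_{\mathrm H}(\widehat{\mathcal K},\operatorname{conv}\widehat{\mathcal K})\le\frac1n\Bigl(\sum_{i=1}^n\max_{\omega\in\mathbf W(O_i)}\|\omega\|^2\Bigr)^{1/2}.\tag{A.4}$$
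The right-hand side is at most $L/\sqrt n\le L\,r_{n,p}$. ∎

### A.3 Proof of Theorem 3.4

Divide the sample into strata. Stratum $0$ is defined by $\overline W\le K$, and stratum $s\ge1$ by $2^{s-1}K<\overline W\le2^sK$. Let $n_s$ be the number of observations in stratum $s$. Markov's inequality gives $\mathbb En_s\le n\,2^{-q(s-1)}$.

Condition on the sample and apply (A.3) within stratum $s$, with $M_X^2=M_Y^2=2^sK$. The expected supremum of the unnormalized signed sum over that stratum is at most
$$C2^sK\sqrt{n_s}\,\min\{\sqrt p,\ n_s^{1/4}\}\le C2^sK\sqrt{n_sn}\;r_{n,p}.$$
Summing over strata, symmetrization and Jensen's inequality give
$$\mathbb E\,d_{\mathrm H}(\operatorname{conv}\widehat{\mathcal K},\mathcal K^*)\le CK\,r_{n,p}\sum_{s\ge0}2^{s-q(s-1)/2}.$$
The series converges because $q>2$. Finally, every element of $\mathbf W(O)$ has norm at most $\overline W$, so the right-hand side of (A.4) has expectation at most $K/\sqrt n$. ∎

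### A.4 Proof of Corollary 3.5

On both moment sets, $\|\gamma\|_2\le M_XM_Y$. If $\lambda_{\min}(\Sigma_1)$ and $\lambda_{\min}(\Sigma_2)$ are at least $\kappa$, the identity $\Sigma_1^{-1}-\Sigma_2^{-1}=\Sigma_1^{-1}(\Sigma_2-\Sigma_1)\Sigma_2^{-1}$ gives
$$\|\Sigma_1^{-1}\gamma_1-\Sigma_2^{-1}\gamma_2\|_2\le\kappa^{-1}\|\gamma_1-\gamma_2\|_2+M_XM_Y\kappa^{-2}\|\Sigma_1-\Sigma_2\|_F .$$
This is the Lipschitz estimate of Dunias (2026, Appendix A.7). Cauchy–Schwarz and (3.1) complete the proof. ∎

## Appendix B. Proof of Proposition 4.1

Write $k=2^h$. Let $\alpha\in(0,1/128]$ be a universal constant, to be fixed in Lemma B.2. For $0\le\ell\le h$, put
$$k_\ell=2^{h-\ell},\qquad\alpha_\ell=\frac{\alpha}{(\ell+1)^2},\qquad s_\ell=\alpha_\ell k_\ell .$$
Then $s_{\ell-1}\le8s_\ell$ and $s_h<1$. A *block of level $\ell$* is one of the $2^\ell$ consecutive intervals of length $k_\ell$ that partition $\{1,\dots,k\}$. We write $w_J$ for the restriction of a vector $w$ to a block $J$. We use the bound $\sum_{i\le s}\binom di\le(ed/s)^s$, valid for real $0<s\le d$.

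### B.1 Linear checks and the code

**Lemma B.1 (Checks).** For each $\ell$ there is a matrix $H_\ell$ with $k_\ell$ columns and $m_\ell\le9s_\ell\log(2e/\alpha_\ell)$ rows such that $\|H_\ell\|_{\mathrm{op}}\le8\alpha_\ell^{-1/2}$ and
$$\|H_\ell(u-u')\|_2\ge\|u-u'\|_2\quad\text{for all }u,u'\in\{-1,1\}^{k_\ell}\text{ with }\operatorname{Ham}(u,u')\le s_\ell.\tag{B.1}$$

*Proof.* If $s_\ell<1$, take the matrix with no rows. Otherwise let $m_\ell=\lceil8s_\ell\log(2e/\alpha_\ell)\rceil$ and $H_\ell=2G/\sqrt{m_\ell}$, where $G$ has independent standard normal entries.

For a fixed $v\ne0$, the Chernoff bound for a chi-square variable gives
$$\mathbb P\{\|H_\ell v\|_2<\|v\|_2\}\le(e^{3/4}/4)^{m_\ell/2}\le e^{-m_\ell/4}.$$
There are at most $(2e/\alpha_\ell)^{s_\ell}\le e^{m_\ell/8}$ possible differences $u-u'$. So (B.1) fails with probability at most $e^{-m_\ell/8}<1/2$.

Also $\mathbb E\|G\|_{\mathrm{op}}\le\sqrt{m_\ell}+\sqrt{k_\ell}$. By Markov's inequality, with probability at least $1/2$,
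$$\|H_\ell\|_{\mathrm{op}}\le4\bigl(1+\sqrt{k_\ell/m_\ell}\bigr)\le8\alpha_\ell^{-1/2}.$$
Some realization therefore has both properties. ∎

**Lemma B.2 (Code).** If $\alpha$ is a sufficiently small universal constant, there are a set $\mathcal C\subset\{-1,1\}^k$, a word $\bar w\in\mathcal C$, and a set $\mathcal A$ of more than $k/10$ positions, with two properties. Every sign pattern on $\mathcal A$ extends to a word of $\mathcal C$. For every $w\in\mathcal C$, every $\ell$ and every block $J$ of level $\ell$,
$$\|H_\ell(w_J-\bar w_J)\|_2^2\le\alpha_\ell s_\ell .\tag{B.2}$$

*Proof.* The vector $H_\ell w_J$ lies in the ball of radius $8\alpha_\ell^{-1/2}\sqrt{k_\ell}$ in $\mathbb R^{m_\ell}$. By the volumetric covering bound, this ball can be partitioned into at most $(1+32\alpha_\ell^{-3/2})^{m_\ell}$ cells of diameter at most $\alpha_\ell\sqrt{k_\ell}$.

Label each $w\in\{-1,1\}^k$ by the cells containing $H_\ell w_J$, for all levels and blocks. The logarithm of the number of labels is at most
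$$9k\sum_{\ell\ge0}\alpha_\ell\log(2e/\alpha_\ell)\log(1+32\alpha_\ell^{-3/2})\le Ck\,\alpha\log^2(1/\alpha).$$
Fix $\alpha$ so that this is at most $(k/2)\log2$. Some label is then shared by a set $\mathcal C$ of at least $2^{k/2}$ words, and (B.2) holds for any $\bar w\in\mathcal C$.

By the Sauer–Shelah lemma, a set of words that realizes all sign patterns on no set of more than $k/10$ positions has size at most
$$\sum_{i\le k/10}\binom ki\le(10e)^{k/10}<2^{k/2}.$$
Hence the set $\mathcal A$ exists. ∎

### B.2 The quadratic form

Index the boxes by $t=(a,b)\in\{1,\dots,k\}\times\mathcal A$, so that $N>k^2/10$. Given $\sigma$, choose $w^1,\dots,w^k\in\mathcal C$ with $w^a_b=\sigma_{(a,b)}$ for all $b\in\mathcal A$. Let $g_1,\dots,g_k$ be the columns of a Hadamard matrix of order $k$, and put $\Psi_\sigma=k^{-1}\sum_aw^ag_a^\top$. By orthogonality,
$$\Psi_\sigma g_a=w^a,\qquad\|\Psi_\sigma\|_F=\sqrt k .$$

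We first define a form in auxiliary variables, which will be represented by covariates in Appendix B.4. Every vector of level $\ell$ has length $k_\ell$.

| Level | Missing vectors | Observed vectors |
|---|---|---|
| $0$ | $u_0$ | $\bar u_0,\ g$ |
| $1\le\ell\le h$ | $u_\ell,\ v_{\ell0},\ v'_{\ell0},\ v_{\ell1},\ v'_{\ell1}$ | $\bar u_\ell,\ e_{\ell0},\ e_{\ell1}$ |

Let $\Pi_0$ and $\Pi_1$ extract the first and second halves of a vector. Define
$$\Gamma_0=\tfrac12\bigl(\|u_0\|_2^2-u_0^\top\Psi_\sigma g\bigr)$$
and, for $\ell\ge1$,
$$\Gamma_\ell=\sum_{i=0}^1\Bigl\{\tfrac14\|u_\ell-\Pi_iu_{\ell-1}-v_{\ell i}+v'_{\ell i}\|_2^2+\tfrac12e_{\ell i}^\top(v_{\ell i}+v'_{\ell i}+2e_{\ell i})\Bigr\}.$$
The vectors of level $h$ are scalars. Set
$$Q_\sigma=u_h(e_{h0}+e_{h1})-\sum_{\ell=0}^h\frac{32}{s_\ell}\Bigl\{\Gamma_\ell+\|H_\ell(u_\ell-\bar u_\ell)\|_2^2\Bigr\}.\tag{B.3}$$
This is a homogeneous quadratic form. We call the subtracted sum the *penalty*.

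For the index $(a,b)$, let $J_\ell$ be the block of level $\ell$ containing $b$. Let $i_\ell\in\{0,1\}$ indicate which half of $J_{\ell-1}$ is $J_\ell$. The observed vectors are given the values
$$g=g_a,\qquad\bar u_\ell=\bar w_{J_\ell},\qquad e_{\ell,i_\ell}=\mathbf 1,\qquad e_{\ell,1-i_\ell}=\mathbf 0.\tag{B.4}$$
These values do not depend on $\sigma$.

### B.3 Reading one bit

**Lemma B.3 (Retrieval).** Under (B.4), the maximum of $Q_\sigma$ over all assignments of signs to the missing variables lies in $[\sigma_{(a,b)}-\frac12,\ \sigma_{(a,b)}]$.

*Proof.* Write $w=w^a$. The first term of (B.3) equals $u_h$, and $\Gamma_0=\operatorname{Ham}(u_0,w)$. For $\ell\ge1$ we claim that
$$\min_{v,v'}\Gamma_\ell=\operatorname{Ham}(u_\ell,\Pi_{i_\ell}u_{\ell-1}).\tag{B.5}$$
This can be checked one coordinate at a time. For $i\ne i_\ell$, the second term vanishes, and $v-v'\in\{0,\pm2\}$ can be chosen to cancel the first. For $i=i_\ell$, the choice $v=v'=-1$ costs $0$ if the two bits agree and $1$ if they differ. Every other choice costs at least $1$. This proves (B.5). In particular, all terms of the penalty are non-negative.

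*Lower bound.* Take $u_\ell=w_{J_\ell}$ and choose the vectors $v,v'$ optimally. Then every $\Gamma_\ell$ is zero. By (B.2), the penalty is at most $32\sum_\ell\alpha_\ell\le64\alpha\le1/2$. Hence $Q_\sigma\ge w_b-1/2$.

*Upper bound.* If the penalty exceeds $2$, then $Q_\sigma<-1\le w_b$. Otherwise, for every $\ell$,
$$\Gamma_\ell\le s_\ell/16,\qquad\|H_\ell(u_\ell-\bar u_\ell)\|_2^2\le s_\ell/16 .\tag{B.6}$$
Put $d_\ell=\operatorname{Ham}(u_\ell,w_{J_\ell})$. We show by induction that $d_\ell\le s_\ell/16$. For $\ell=0$ this holds because $d_0=\Gamma_0$. For $\ell\ge1$, (B.5) and the induction hypothesis give
$$d_\ell\le\Gamma_\ell+d_{\ell-1}\le\frac{s_\ell+s_{\ell-1}}{16}\le s_\ell .$$
Thus (B.1) applies. Together with (B.6) and (B.2), it gives
$$2\sqrt{d_\ell}\le\|H_\ell(u_\ell-\bar u_\ell)\|_2+\|H_\ell(\bar w_{J_\ell}-w_{J_\ell})\|_2\le\bigl(\tfrac14+\sqrt{\alpha_\ell}\bigr)\sqrt{s_\ell}\le\tfrac12\sqrt{s_\ell}.$$
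This completes the induction. Since $s_h<1$, we have $d_h=0$. Hence $u_h=w_b$ and $Q_\sigma\le w_b$. ∎

Let $Q_\sigma^\circ$ be obtained from $Q_\sigma$ by deleting the squares of the missing variables. The coefficients of these squares do not depend on $\sigma$. Call their sum $\tau$. On sign assignments, $Q_\sigma=Q_\sigma^\circ+\tau$.

The form $Q_\sigma^\circ$ is affine in each missing variable separately. When these variables range over $[-1,1]$, its maximum is therefore attained at signs. So (4.1) holds for $Q_\sigma^\circ$.

### B.4 Representation by covariates and the Frobenius norm

Represent each scalar variable of level $\ell$ as the average of its own group of
$$\rho_\ell=\Bigl\lfloor\frac{p}{16(\ell+1)^2k_\ell}\Bigr\rfloor$$
covariates. We have $\rho_\ell\ge1$, because $(\ell+1)^22^{-\ell}\le9/4$ and $p\ge36k$. The number of covariates used is at most $\sum_\ell8k_\ell\rho_\ell\le(\pi^2/12)\,p\le p$.

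In the box $B_{(a,b)}$, covariates representing a missing variable range over $[-1,1]$. Those representing an observed variable equal its value in (B.4). Unused covariates equal zero. Let $A_\sigma$ be the symmetric matrix of $Q_\sigma^\circ$ as a form in the covariates. The averages of the missing groups range independently over $[-1,1]$, so properties 1 and 3 of the proposition hold.

It remains to bound $\|A_\sigma\|_F$. Apart from the term containing $\Psi_\sigma$, the level-$\ell$ summand of the penalty involves at most $10k_\ell$ variables. By Lemma B.1, its matrix has operator norm at most $C/(\alpha_\ell s_\ell)$. Its Frobenius norm is therefore at most
$$C\alpha_\ell^{-2}k_\ell^{-1/2}.\tag{B.7}$$
The term containing $\Psi_\sigma$ has Frobenius norm at most $16\sqrt k/s_0$, so it satisfies (B.7) with $\ell=0$. The term $u_h(e_{h0}+e_{h1})$ satisfies (B.7) with $\ell=h$. Deleting diagonal entries does not increase these norms.

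Now pass to the covariates. An entry $x$ linking groups of sizes $\rho$ and $\rho'$ becomes a $\rho\times\rho'$ block with entries $x/(\rho\rho')$. This block has Frobenius norm $|x|/\sqrt{\rho\rho'}$. The level-$\ell$ terms involve only levels $\ell$ and $\ell-1$, whose groups have size at least $p/\{64(\ell+1)^2k_\ell\}$. Since $\alpha$ is a universal constant, the triangle inequality gives
$$\|A_\sigma\|_F\le\frac Cp\sum_{\ell=0}^h\alpha_\ell^{-2}(\ell+1)^2\sqrt{k_\ell}\le\frac{C\sqrt k}{p}\sum_{\ell\ge0}(\ell+1)^62^{-\ell/2}\le\frac{C\sqrt k}{p}.$$
This proves property 2. ∎

## Appendix C. Proofs for the entropy bound

### C.1 Standard inequalities

Besides symmetrization, we use the following four results.

*Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12 and (4.20)). For a bounded set $\mathcal T\subset\mathbb R^d$,
$$\mathbb E\sup_{t\in\mathcal T}\sum_j\epsilon_j|t_j|\le\mathbb E\sup_{t\in\mathcal T}\sum_j\epsilon_jt_j,\qquad\mathbb E\sup_{t\in\mathcal T}\Bigl(\sum_j\epsilon_j|t_j|\Bigr)^2\le4\,\mathbb E\sup_{t\in\mathcal T}\Bigl(\sum_j\epsilon_jt_j\Bigr)^2 .$$

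*Dual Sudakov inequality* (Ledoux and Talagrand, 1991, (3.15)). Let $\|\cdot\|_\star$ be a seminorm on a Euclidean space and let $G$ be a standard Gaussian vector in that space. The Euclidean unit ball can be covered by at most $\exp(C\,\mathbb E\|G\|_\star^2/t^2)$ balls of $\|\cdot\|_\star$-radius $t$.

*Efron–Stein inequality* (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Let $F$ be a square-integrable function of independent variables, and let $F^{(j)}$ result from resampling the $j$th. Then $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{(j)})_+^2$.

*Truncated entropy integral* (Wainwright, 2019, Theorem 5.22, applied to a Rademacher process). Consider a class of functions that is bounded by $1$ and contains $0$. Let $\mathcal N(\varepsilon)$ be its covering number in the empirical $L^2$ norm of $n$ given points. For every $a\in[0,1]$, the expected supremum of its absolute signed averages on these points is at most
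$$Ca+\frac C{\sqrt n}\int_a^1\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon .$$

### C.2 Proof of Lemma 5.2

Normalize so that $\|A\|_F=1$. Put $F=\max_{z\in B}z^\top DADz$ and $F_0=\max_{z\in B}z^\top Az$. For every $j$, let $b_j=\max_{z\in B}|z_j|$. Then $\sum_jb_j^2\le1$. The symmetric box $\overline B=\prod_j[-b_j,b_j]$ contains $B$ and satisfies the same hypotheses.

Define a random vector $\zeta$ by $\zeta_j=\epsilon_jb_j\xi_j/\pi_j$ for $j\in S$ and $\zeta_j=0$ otherwise. Since $\mathbb E\zeta_j^2\le1/T$, every matrix $V$ satisfies
$$\mathbb E\|V\zeta\|_2^2\le\|V\|_F^2/T.\tag{C.1}$$

Steps 1 and 2 follow the symmetrization and contraction method of Rudelson and Vershynin (2007). Step 3 splits the matrix into a main part and a remainder, as is done for Max-Cut by Alon et al. (2003) and He (2026).

**Step 1: linear images.** Let $V$ have columns $v_j$. Comparing support functions gives
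$$d_{\mathrm H}(VDB,VB)=\sup_{\|\theta\|_2\le1}\Bigl|\sum_{j\in S}(\xi_j/\pi_j-1)\,b_j\,|v_j^\top\theta|\Bigr| .$$
By symmetrization, contraction and (C.1),
$$\mathbb E\,d_{\mathrm H}(VDB,VB)^2\le16\,\mathbb E\|V\zeta\|_2^2\le16\|V\|_F^2/T.\tag{C.2}$$
The same bound holds with $\overline B$ in place of $B$.

**Step 2: bilinear forms.** Let $V$ be square, and let $D'=\operatorname{diag}(\xi_j'/\pi_j)$ be an independent copy of $D$. We claim that
$$\mathbb E\max_{z,z'\in\overline B}z^\top DVD'z'\le\|V\|_{\mathrm{op}}+6\|V\|_F/\sqrt T.\tag{C.3}$$
Put $\mathcal U=VD'\overline B$. The maximum equals $\sup_{u\in\mathcal U}\sum_jb_j(\xi_j/\pi_j)|u_j|$. Condition on $D'$ and center the sum. By Cauchy–Schwarz, symmetrization and contraction, the conditional expectation is at most
$$\sup_{u\in\mathcal U}\|u\|_2+2\,\mathbb E_\zeta\sup_{u\in\mathcal U}\zeta^\top u .$$
By (C.2), the first term has expectation at most $\|V\|_{\mathrm{op}}+4\|V\|_F/\sqrt T$. For the second,
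$$\mathbb E\sup_{u\in\mathcal U}\zeta^\top u=\mathbb E\sum_jb_j\frac{\xi'_j}{\pi_j}\,|(V^\top\zeta)_j|\le\mathbb E\|V^\top\zeta\|_2\le\|V\|_F/\sqrt T .$$
This proves (C.3).

**Step 3: mean error.** Write $A=A_0+R$, where $A_0$ is the spectral part of $A$ with eigenvalues of modulus greater than $T^{-1/2}$. These eigenvalues satisfy $|\lambda|\le\sqrt T\lambda^2$. Hence
$$|w^\top A_0w|\le\sqrt T\,\|A_0w\|_2^2,\qquad\sum_j|(A_0)_{jj}|\le\sqrt T,\qquad\|R\|_{\mathrm{op}}\le T^{-1/2}.$$
Both $A_0$ and $R$ have Frobenius norm at most $1$.

Let $\eta=d_{\mathrm H}(A_0DB,A_0B)$. If $z\in B$ and $z'\in DB$ satisfy $\|A_0(z'-z)\|_2\le\eta$, then
$$|z'^\top A_0z'-z^\top A_0z|=\bigl|2z^\top A_0(z'-z)+(z'-z)^\top A_0(z'-z)\bigr|\le2\eta+\sqrt T\eta^2 .$$
Every point of either box has such a partner in the other. By (C.2), the maxima of the form $A_0$ over $B$ and over $DB$ have expected absolute difference at most $24/\sqrt T$.

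We next bound the form $R$ on each box. On $B$ it is at most $1/\sqrt T$ in absolute value. On $DB$ we separate the diagonal. Let $R_{\mathrm d}$ be the diagonal matrix with entries $R_{jj}$ for $j\in S$ and zero elsewhere. For $j\in S$ we have $R_{jj}=-(A_0)_{jj}$, so
$$\mathbb E\max_{z\in B}|z^\top DR_{\mathrm d}Dz|\le\sum_{j\in S}|R_{jj}|\,b_j^2/\pi_j\le1/\sqrt T .$$

Let $\Theta$ be diagonal, with independent uniform signs on $S$ and zeros elsewhere. Put $V_\Theta=(I+\Theta)R(I-\Theta)$. Then
$$\mathbb E_\Theta V_\Theta=R-R_{\mathrm d},\qquad\|V_\Theta\|_{\mathrm{op}}\le4/\sqrt T,\qquad\|V_\Theta\|_F\le4 .$$
No index in $S$ labels both a non-zero row and a non-zero column of $V_\Theta$. For fixed $\Theta$, the matrix $DV_\Theta D$ therefore has the same law as $DV_\Theta D'$. Jensen's inequality, the symmetry of $\overline B$ and (C.3) give
$$\mathbb E\max_{z\in B}|z^\top D(R-R_{\mathrm d})Dz|\le28/\sqrt T .$$
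Adding the four contributions, we obtain $\mathbb E|F-F_0|\le54/\sqrt T$.

**Step 4: variance.** For $j\in S$ we have $0\in J_j$, so $F$ is non-decreasing in $\xi_j$. Let $z^*$ attain $F$. Since $A_{jj}=0$, changing $\xi_j$ from $1$ to $0$ lowers the value at $z^*$ by at most $2(b_j/\pi_j)|(ADz^*)_j|$. Put $\varrho=\sum_jb_j^2\xi_j/\pi_j$, so that $\|D^{1/2}z^*\|_2^2\le\varrho$. Then
$$\sum_j(F-F^{(j)})_+^2\le\frac4T\|D^{1/2}ADz^*\|_2^2\le\frac4T\|D^{1/2}AD^{1/2}\|_F^2\,\varrho .$$
Using again that $A_{jj}=0$ on $S$,
$$\mathbb E\bigl[\|D^{1/2}AD^{1/2}\|_F^2\,\varrho\bigr]=\sum_{j,l}A_{jl}^2\,\mathbb E[\varrho\mid\xi_j=\xi_l=1]\le1+\frac2T\le3 .$$
The Efron–Stein inequality gives $\operatorname{Var}F\le12/T$. Hence $\mathbb E(F-F_0)^2\le(54^2+12)/T\le3000/T$. ∎

### C.3 Proof of Proposition 5.1

**Reduction of the boxes.** Fix $T\ge1$ and let $\mathcal J=\{j:c_j>0\}$. To a box $B\in\mathfrak B$ with center $x$ and pattern $M$, associate
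$$B^+=\{x\}\times\prod_{j\in\mathcal J}[-c_jM_j,\ c_jM_j]\subset\mathbb R^m\times\mathbb R^{\mathcal J}.$$
Averaging the squared norm over the vertices of $B$ shows that $\|x\|_2^2+\sum_jc_j^2M_j\le1$. Thus $B^+$ lies in the unit ball.

The addition map $\Lambda(x,w)=x+w$ sends $B^+$ onto $B$ and has operator norm at most $\sqrt2$. For $\|A\|_F\le1$, the value $\phi_A(B)$ is therefore the maximum over $B^+$ of the form $\Lambda^\top A\Lambda$, whose Frobenius norm is at most $2$.

Set $\pi_j=1$ on the first $m$ coordinates and $\pi_j=\min\{1,Tc_j^2\}$ on the others. Define $\xi$, $D$ and $S$ as in Lemma 5.2. Let $A^+$ be $\Lambda^\top A\Lambda$ with its diagonal entries in $S$ set to zero. On $B^+$, this deletion changes the form by at most
$$2\Bigl(\sum_{j\in S}c_j^4M_j\Bigr)^{1/2}\le2/\sqrt T .$$
Put
$$\widetilde A=D^{1/2}A^+D^{1/2},\qquad\widetilde\phi_A(B)=\max_{z\in D^{1/2}B^+}z^\top\widetilde Az .$$
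Lemma 5.2 applies to $A^+$ and every $B^+$. For a universal constant $C_1\ge1$, we obtain
$$\mathbb E\|\widetilde\phi_A-\phi_A\|_{L^2(\mu)}^2\le C_1/T,\qquad\mathbb E\|\widetilde A\|_F^2=\|A^+\|_F^2\le4.\tag{C.4}$$

**A Gaussian estimate.** Given $\xi$, define a seminorm on square matrices by
$$\|V\|_\xi^2=\int\max_{z\in D^{1/2}B^+}(z^\top Vz)^2\,d\mu(B).$$
For any two matrices $A_1,A_2$,
$$\|\widetilde\phi_{A_1}-\widetilde\phi_{A_2}\|_{L^2(\mu)}\le\|\widetilde A_1-\widetilde A_2\|_\xi .\tag{C.5}$$

Let $\nu_B=\sum_{j\in\mathcal J}M_j\xi_j$ be the number of free coordinates of $B^+$ that are kept. The set $D^{1/2}B^+$ spans a space of dimension at most $1+\nu_B$. Its points have squared norm at most $1+\nu_B/T$, because each kept free coordinate in $S$ contributes at most $c_j^2/\pi_j=1/T$.

Let $G$ have independent standard normal entries. Its compression to a fixed $d$-dimensional subspace has expected squared operator norm at most $Cd$. The variable $\nu_B$ is a sum of independent Bernoulli variables and has mean at most $T$, so $\mathbb E\nu_B^3\le5T^3$. Consequently,
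$$\mathbb E_\xi\mathbb E_G\|G\|_\xi^2\le C\int\mathbb E\bigl[(1+\nu_B/T)^2(1+\nu_B)\bigr]\,d\mu(B)\le C_2T\tag{C.6}$$
for a universal constant $C_2$.

**Proof of (5.1).** Let $\phi_{A_1},\dots,\phi_{A_K}\in\mathcal F$ have pairwise distances greater than $\varepsilon$ in $L^2(\mu)$. Take $T=128C_1/\varepsilon^2$. Call an index $i$ *good* if
$$\|\widetilde\phi_{A_i}-\phi_{A_i}\|_{L^2(\mu)}\le\varepsilon/4\qquad\text{and}\qquad\|\widetilde A_i\|_F^2\le32 .$$
By (C.4), each index fails to be good with probability at most $1/4$. Hence, with probability at least $1/2$, at least half of the indices are good. By (C.6), $\mathbb E_G\|G\|_\xi^2\le4C_2T$ with probability at least $3/4$. Fix $\xi$ for which both events occur.

The good matrices $\widetilde A_i$ lie in the Frobenius ball of radius $\sqrt{32}$. By (C.5), their pairwise $\|\cdot\|_\xi$-distances exceed $\varepsilon/2$. The dual Sudakov inequality gives
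$$\log(K/2)\le CT/\varepsilon^2\le C\varepsilon^{-4}.$$
A maximal separated set is a cover, so (5.1) follows.

**Proof of (5.2).** On $\mathfrak B$ we have $|\phi_{A_1}-\phi_{A_2}|\le\|A_1-A_2\|_{\mathrm{op}}$. By the dual Sudakov inequality, the Frobenius unit ball of symmetric matrices is covered by $e^{Cm^2}$ operator-norm balls of radius $m^{-1/2}$. By the volumetric bound, each of these is covered by at most $\{3/(\varepsilon\sqrt m)\}^{m^2}$ operator-norm balls of radius $\varepsilon$.

**Proof of (5.3).** Let $\mu$ be the empirical measure of $B_1,\dots,B_n$, and apply the truncated entropy integral. With $a=n^{-1/4}$, inequality (5.1) gives the bound $Cn^{-1/4}$. With $a=0$, inequalities (5.1) and (5.2) give the bound
$$\frac C{\sqrt n}\Biggl\{\int_0^{m^{-1/2}}m\sqrt{\log\frac{e}{\varepsilon\sqrt m}}\,d\varepsilon+\int_{m^{-1/2}}^1\varepsilon^{-2}\,d\varepsilon\Biggr\}\le C\sqrt{\frac mn}.$$
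The smaller of the two bounds is at most $Cr_{n,m}$. ∎

## References

Alon, N., Fernandez de la Vega, W., Kannan, R. and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences* 67, 212–243.

Artstein, Z. and Vitale, R. A. (1975). A strong law of large numbers for random compact sets. *Annals of Probability* 3, 879–882.

Bei, X. and Wu, W. (2026). The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468.

Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M. and Vadhan, S. (2006). Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing* 36, 889–974.

Bender, I. and Krauthgamer, R. (2026). Optimal sample complexity for Max-Cut. arXiv:2611.03205.

Beresteanu, A., Molchanov, I. and Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. *Econometrica* 79, 1785–1821.

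Beresteanu, A. and Molinari, F. (2008). Asymptotic properties for a class of partially identified models. *Econometrica* 76, 763–814.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cassels, J. W. S. (1975). Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem. *Mathematical Proceedings of the Cambridge Philosophical Society* 78, 433–436.

Dunias, H. (2026). Finite-sample Hausdorff bounds and Hadamard sensitivity for regressions with MNAR covariates. arXiv:2609.17456.

Fankhauser, M. and Peled, G. (2026). Sharp identification for regressions with interval-observed and missing covariates. arXiv:2611.03345.

Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. *Conference on Learning Theory*.

He, S. (2026). Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682.

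Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences* 79, 2554–2558.

Horowitz, J. L. and Manski, C. F. (2006). Identification and estimation of statistical functionals using incomplete data. *Journal of Econometrics* 132, 445–459.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Molchanov, I. (2005). *Theory of Random Sets*. Springer.

Norkin, V. I. and Wets, R. J.-B. (2012). Law of small numbers as concentration inequalities for sums of independent random sets and random set valued mappings. In *Stochastic Programming for Implementation and Advanced Applications*.

Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM* 54, article 21.

Spielman, D. A. (1996). Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory* 42, 1723–1731.

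Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.
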